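# A Replacement Proof of Variance Optimality for Reward-Shaping Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) estimates the value of one policy from the trajectories of another, and its main obstacle is variance. Majumdar, Doshi-Velez & Parbhoo (2026) add reward-shaping control variates to importance sampling. Their main theorem identifies the best coefficients and the variance that these attain. We prove this theorem in full by replacing the return with a linear combination of the controls, for which the answer is immediate. The proof uses no convexity, differentiation or optimality criterion, and it extends to singular covariance matrices. It is more elementary than the original proof. It is not, however, strictly simpler than the classical projection proof of the same formula, of which it is a rearrangement of about equal length.

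## 1. Introduction

In off-policy evaluation, trajectories logged under a *behavior policy* are used to estimate the value of an *evaluation policy*. Per-decision importance sampling (PDIS) does this without bias (Precup et al., 2000), but it is noisy when few trajectories earn a reward. Majumdar et al. (2026) correct PDIS by a linear combination of centered features built from a shaping potential $\Phi$. Their main result, Theorem 4.4, gives the optimal combination and its variance. It is accompanied by unbiasedness (their Theorem 4.3) and a criterion for strict improvement (their Corollary 4.5).

One case needs no optimization. Suppose that a task pays only on its last step, and that the payment equals the potential of the state from which that step is taken. The last shaping feature is then exactly minus the weighted return. Adding it leaves zero variance, which cannot be improved. The same reasoning applies whenever the return is a linear combination of the features.

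The general case reduces to this one. *The change in variance caused by the features depends on the return only through its covariance with them.* We may therefore replace the return by a linear combination of the features that has the same covariance.

**Contributions.** 1. We prove the three guarantees above from the definitions, with a single identity giving the optimizer, its uniqueness, the minimum and the strictness criterion. 2. We remove the positive-definiteness hypothesis, which fails whenever the initial state is fixed. 3. We show that exact centering cannot simply be replaced by centering on held-out data. The formulas are classical, and our gain in simplicity is over the calculus proof. Section 5 compares the arguments.

## 2. Related Work

**Control Variates in OPE.** Doubly robust (DR) estimators take their control variate from a value model (Jiang & Li, 2016; Thomas & Brunskill, 2016), and the more robust variant (MRDR) fits that model to minimize variance (Farajtabar et al., 2018). Vlassis et al. (2021) optimize several control coefficients for slate bandits. Potential-based shaping is due to Ng et al. (1999), and Parbhoo et al. (2020) applied it to OPE. The estimator studied here is that of Majumdar et al. (2026), unchanged.

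**Proofs of the Optimal-Coefficient Formula.** The formula is standard in simulation (Lavenberg & Welch, 1981; Glynn & Szechtman, 2002). One proof differentiates the variance, as in Majumdar et al. (2026) and El Amri et al. (2023, Section 2.3). Another completes the square. The simplest we know, and the closest to ours, projects the return onto the span of the controls (Szechtman, 2006; see also Portier & Segers, 2019). Replacing a response by its fitted value is a familiar least-squares device, and we do not claim it as new. Here it serves as the entire proof.

**Singular Covariances and Estimated Means.** It is well known that redundant controls can be discarded (El Amri et al., 2023, Remark 2.1). The cost of estimating a control's mean is studied by Pasupathy et al. (2012) and Gorodetsky et al. (2020). Propositions 4.5 and 4.6 are versions of these known facts for shaping features, both obtained from the same identity.

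## 3. Preliminaries and Notation

**Markov Decision Processes.** Fix an initial distribution, a transition kernel, a reward function $R$, a discount $\gamma$ and a horizon $T$. A policy $\pi$ generates a trajectory $(s_0,a_0,r_0,\dots,s_T)$ with $r_t=R(s_t,a_t)$. Its value is $V^\pi=\mathbb E_\pi\big[\sum_{t=0}^{T-1}\gamma^t r_t\big]$.

**Off-Policy Evaluation.** We write $\pi_b$ for the behavior policy and $\pi_e$ for the evaluation policy, under which the rewards are integrable. Moments without a subscript are taken under $\pi_b$. The two assumptions are those of Majumdar et al. (2026).

**Assumption 1 (Absolute Continuity).** $\pi_e(a\mid s)>0$ implies $\pi_b(a\mid s)>0$.

**Assumption 2 (Single Behavior Policy).** The data are $N$ independent trajectories drawn from $\pi_b$.

**Per-Decision Importance Sampling (Precup et al., 2000).** The PDIS estimator is the sample mean of

$$
Y=\sum_{t=0}^{T-1}\gamma^tW_tr_t,\qquad W_t=\prod_{k=0}^{t}\frac{\pi_e(a_k\mid s_k)}{\pi_b(a_k\mid s_k)}.
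$$

## 4. Reward-Shaping Control Variates by Replacement

We define the estimator and prove its guarantees. The later subsections give extensions, none of which is needed for the main proof.

### 4.1. The Shaped Estimator

**Shaping features.** Fix a measurable potential $\Phi$ that vanishes on terminal states. The vector $C^\Phi\in\mathbb R^{T+1}$ has coordinates

$$
C^\Phi_{-1}=\Phi(s_0),\qquad C^\Phi_t=\gamma^tW_t\big(\gamma\Phi(s_{t+1})-\Phi(s_t)\big),\quad 0\le t<T.
$$

As the original statement presupposes, $Y$ and $C^\Phi$ have finite second moments. Put

$$
\widetilde C=C^\Phi-\mathbb E[C^\Phi],\qquad \Sigma_{CC}=\operatorname{Cov}(\widetilde C,\widetilde C),\qquad \Sigma_{CY}=\operatorname{Cov}(\widetilde C,Y).
$$

By bilinearity, $\operatorname{Cov}(\widetilde C,v^\top\widetilde C)=\Sigma_{CC}v$ and $\operatorname{Var}(v^\top\widetilde C)=v^\top\Sigma_{CC}v$ for every $v\in\mathbb R^{T+1}$.

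**Definition 4.1 (Shaped PDIS; Majumdar et al., 2026).** For a fixed $\lambda\in\mathbb R^{T+1}$,

$$
\widehat V(\lambda)=\frac1N\sum_{n=1}^N\big(Y^{(n)}+\lambda^\top\widetilde C^{(n)}\big).
$$

Thus $\widehat V(0)$ is PDIS.

### 4.2. Theoretical Guarantees

**Theorem 4.2 (Unbiasedness).** *For every $\lambda$, $\mathbb E[\widehat V(\lambda)]=V^{\pi_e}$.*

*Proof.* The two policies share the initial distribution and the transition kernel. By Assumption 1, the law of $(s_0,a_0,\dots,s_t,a_t)$ under $\pi_e$ therefore has density $W_t$ with respect to its law under $\pi_b$. Hence $\mathbb E[W_tr_t]=\mathbb E_{\pi_e}[r_t]$, and so $\mathbb E[Y]=V^{\pi_e}$. The correction has mean zero because $\widetilde C$ is centered. $\square$

We now come to the main theorem.

**Theorem 4.3 (Optimal Coefficients).** *If $\Sigma_{CC}$ is positive definite, then $\lambda^\star=-\Sigma_{CC}^{-1}\Sigma_{CY}$ is the unique minimizer of $\operatorname{Var}(Y+\lambda^\top\widetilde C)$, and*

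$$
\operatorname{Var}(Y+\lambda^{\star\top}\widetilde C)=\operatorname{Var}(Y)-\Sigma_{CY}^\top\Sigma_{CC}^{-1}\Sigma_{CY}.
$$

*Proof.* For any square-integrable $Y$, the change in variance

$$
\operatorname{Var}(Y+\lambda^\top\widetilde C)-\operatorname{Var}(Y)=2\lambda^\top\operatorname{Cov}(\widetilde C,Y)+\operatorname{Var}(\lambda^\top\widetilde C)
$$

depends on $Y$ only through $\operatorname{Cov}(\widetilde C,Y)$. So we may compute it with $Y$ replaced by $-\lambda^{\star\top}\widetilde C$, whose covariance with $\widetilde C$ is also $-\Sigma_{CC}\lambda^\star=\Sigma_{CY}$:

$$
\operatorname{Var}(Y+\lambda^\top\widetilde C)-\operatorname{Var}(Y)=\operatorname{Var}\big((\lambda-\lambda^\star)^\top\widetilde C\big)-\operatorname{Var}(\lambda^{\star\top}\widetilde C).\tag{1}
$$

On the right, the first variance is zero at $\lambda=\lambda^\star$ and positive elsewhere. The second is the constant $\lambda^{\star\top}\Sigma_{CC}\lambda^\star=\Sigma_{CY}^\top\Sigma_{CC}^{-1}\Sigma_{CY}$. $\square$

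Write $J=\operatorname{Var}(\lambda^{\star\top}\widetilde C)$ for the variance removed.

**Corollary 4.4 (Comparison with PDIS).** *We have $\operatorname{Var}[\widehat V(\lambda^\star)]\le\operatorname{Var}(Y)/N$, and the inequality is strict exactly when $\Sigma_{CY}\ne0$.*

*Proof.* By Assumption 2 and (1), $\operatorname{Var}[\widehat V(\lambda^\star)]=(\operatorname{Var}(Y)-J)/N$. The variance $J$ is nonnegative. It vanishes exactly when $\lambda^\star=0$, that is, when $\Sigma_{CY}=0$. $\square$

### 4.3. Removing Positive Definiteness

If $s_0$ is fixed, as in the tabular chain of Majumdar et al. (2026), then $\widetilde C_{-1}=0$ and $\Sigma_{CC}$ is singular for every potential. The replacement still works, because (1) used only the equation $\Sigma_{CC}\lambda^\star=-\Sigma_{CY}$.

**Proposition 4.5 (Singular Covariance).** *For any $\Sigma_{CC}$, the equation $\Sigma_{CC}\lambda=-\Sigma_{CY}$ is solvable, and its solutions are exactly the minimizers of $\operatorname{Var}(Y+\lambda^\top\widetilde C)$. For any solution $\lambda^\star$, the minimum is $\operatorname{Var}(Y)-J$ with $J=\operatorname{Var}(\lambda^{\star\top}\widetilde C)$, and Corollary 4.4 holds.*

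*Proof.* A variable of variance zero has zero covariance with every square-integrable variable. Consequently

$$
\operatorname{Var}(v^\top\widetilde C)=0\iff\Sigma_{CC}v=0,\tag{2}
$$

and every such $v$ satisfies $v^\top\Sigma_{CY}=0$. Thus $\Sigma_{CY}$ is orthogonal to the kernel of the symmetric matrix $\Sigma_{CC}$, and so lies in its range. A solution $\lambda^\star$ therefore exists, and (1) holds for it.

By (1) and (2), the minimum is $\operatorname{Var}(Y)-J$, attained exactly when $\Sigma_{CC}(\lambda-\lambda^\star)=0$. By (2) again, $J=0$ exactly when $\Sigma_{CY}=-\Sigma_{CC}\lambda^\star=0$. $\square$

### 4.4. Relation to DR and MRDR

The proofs of Theorem 4.3 and Proposition 4.5 use nothing about $Y$ and $\widetilde C$ beyond square integrability. They therefore apply unchanged when $Y$ is a square-integrable DR or MRDR score with a fixed critic. Optimal shaping preserves the mean of that score and never increases its variance. The decrease is strict exactly when the score has nonzero covariance with some shaping feature. This gives Theorem D.9(ii) of Majumdar et al. (2026).

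### 4.5. Finite-Sample Centering

Definition 4.1 uses the exact mean $\mathbb E[C^\Phi]$. This is a substantial requirement. In the example of Section 1, $C^\Phi_{T-1}=-Y$, so one coordinate of that mean is $-V^{\pi_e}$ itself.

Suppose instead that we split the data into folds of sizes $N_1,N_2\ge1$ with $N_1+N_2=N$, and center the second fold using the first. With bars denoting fold averages, put

$$
\widehat V_{\rm split}(\lambda)=\overline Y_2+\lambda^\top D,\qquad D=\overline{C^\Phi_2}-\overline{C^\Phi_1}.
$$

**Proposition 4.6 (Cost of Estimated Centering).** *For fixed $\Phi$, minimizing over deterministic $\lambda$ gives*

$$
\min_\lambda\operatorname{Var}[\widehat V_{\rm split}(\lambda)]=\frac{\operatorname{Var}(Y)}{N}+\frac{N_1}{NN_2}\big(\operatorname{Var}(Y)-J\big)\ \ge\ \frac{\operatorname{Var}(Y)}N.
$$

*Proof.* Independence gives $\operatorname{Cov}(D,D)=\frac{N}{N_1N_2}\Sigma_{CC}$ and $\operatorname{Cov}(D,\overline Y_2)=\frac1{N_2}\Sigma_{CY}$. Apply Proposition 4.5 to the pair $(\overline Y_2,D)$. The vector $\frac{N_1}{N}\lambda^\star$ solves the corresponding linear equation, so the minimum is

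$$
\frac{\operatorname{Var}(Y)}{N_2}-\Big(\frac{N_1}{N}\Big)^2\frac{N}{N_1N_2}\,J.
$$

This equals the stated expression because $\frac1{N_2}=\frac1N+\frac{N_1}{NN_2}$. The inequality holds because $\operatorname{Var}(Y)-J$ is a variance. $\square$

Thus no fixed coefficient makes this split estimator better than PDIS on all $N$ trajectories. The main theorem concerns exact centering. We neither use nor reprove the separate claims about learned coefficients and potentials in Appendix D of Majumdar et al. (2026).

## 5. Discussion

**Replacement removes the optimization step.** Each proof in Table 1 uses bilinearity of covariance, positive definiteness and the evaluation of $\lambda^{\star\top}\Sigma_{CC}\lambda^\star$. The table lists what else it needs.

| Proof | Remaining steps |
|---|---|
| Calculus (Majumdar et al., 2026) | Note convexity, differentiate, use that a stationary point of a convex function is a global minimum, and substitute back |
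| Completing the square | Expand a second quadratic form and match its coefficients with the first |
| Projection | Show that the residual is uncorrelated with the controls, apply Pythagoras, and set $\lambda=0$ to obtain the value |
| Replacement | Check one covariance and replace $Y$ |

*Table 1.* Four proofs of Theorem 4.3.

**Replacement does not strictly improve on projection.** Our argument introduces no residual, and (1) displays the minimizer and the gain together. However, its one check, that $Y$ and $-\lambda^{\star\top}\widetilde C$ have the same covariance with $\widetilde C$, is equivalent to the orthogonality of the residual $Y+\lambda^{\star\top}\widetilde C$. The projection proof also takes only a few lines. We regard the two as equally simple, so we fall short of a proof strictly simpler than every known one.

## 6. Conclusions and Future Work

The variance theorem for reward-shaping control variates reduces to the case in which the features cancel the return exactly. The resulting identity also covers singular covariances and DR-type scores, and it gives the cost of centering on a held-out fold. Given that cost, a natural next step is to learn potentials using only those combinations of shaping features whose means are known in advance.
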